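# Late Entry in Auctions between Regret-Minimizing Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolumbus and Nisan showed that a repeated first-price auction between two mean-based regret-minimizing agents has the second-price outcome whenever play converges. Users then have no reason to misreport their values to their agents. We show that this guarantee is lost when users can choose when their agents start. For two mean-based agents that start at different times, we find the price path in closed form, in the limit of a long horizon and a fine bid grid. When the users have equal values, one of them can raise her utility per round from $0$ to almost a $1/e$ fraction of her value by waiting and then exaggerating, and no bidding strategy does better. If two users with equal values report truthfully and choose only their starting times, every pure equilibrium leaves the auctioneer about $21\%$ of the second price. Changing the payment rule does not solve the problem. Consider any two-bidder auction in which the higher bid wins, the loser pays nothing, and the winner's payment is monotone in the bids and lies between zero and her bid. With multiplicative-weights agents that share a learning rate, no such auction is both efficient and truthful if a user may restart her agent once with a new value.

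## 1 Introduction

An advertiser who uses automated bidding declares a value to a learning agent, and the agent then bids for her in a long sequence of auctions. Kolumbus and Nisan [10] asked whether she should declare her true value. In a second-price auction between multiplicative-weights agents, they found that she can gain by exaggerating. In a first-price auction between two *mean-based* regret-minimizing agents, a class that includes multiplicative weights, they proved that convergent play has the second-price outcome. In the resulting *meta-game* between the users, truthful reporting is therefore a dominant strategy.

In that model both agents start in the same round and run untouched to the end. But a user who can type a value into her agent can also wait before switching it on, or close one campaign and open another. This paper asks whether the guarantee extends to such users, either in the first-price auction or under another payment rule. We answer both questions negatively, and for the first-price auction we find the exact size of the failure.

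A short calculation shows why waiting matters. Suppose that both values are $1$, that there are $T$ rounds, and that one user stays out of the first $T/2$. The rival's agent learns that the bid $0$ has earned $T/2$. No bid above $1/2$ can ever match this total, so the agent avoids those bids until the end. The late user's agent then earns roughly $T/4$ or more, whereas a simultaneous start would have earned almost nothing. To find the actual outcome, we have to follow the price war between the two agents.

Throughout, there are two users with fixed values, bids are multiples of $\epsilon$, and "time $t$" means round $tT$. Utilities and revenue are expected totals divided by $T$, as $T\to\infty$. The *fine-grid limit* then lets $\epsilon\to0$. Our manipulations depend on the horizon and on the rival's value, which is enough to refute a claim of dominance.

### 1.1 First-Price Auctions with a Late Entrant

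We call the agent that starts first the *incumbent* and the other the *entrant*. The price war follows the same curve for all mean-based algorithms, and no convergence assumption is needed.

**Theorem 1.** *Consider a repeated first-price auction between two mean-based agents. The incumbent has declared value $w>0$ and starts at time $0$. The entrant has declared value $r>0$ and starts at time $\tau\in(0,1)$. For $t\in[\tau,1]$, let $\beta(t)$ be the unique solution in $[0,\min\{r,w\})$ of*
$$t\,(w-\beta)(r-\beta)=\tau\left(rw-w\beta+\beta^2/2\right).$$
*Outside a vanishing expected fraction of the rounds, both bids at each time $t>\tau$ are within $O(\epsilon)$ of $\beta(t)$. Up to $O(\epsilon)$, a truthful incumbent has utility $w-\beta(1)$, and an entrant with true value $v$ has utility*
$$\int_\tau^1 q(t)\,(v-\beta(t))\,dt,\qquad q(t)=\frac{t\,(r-\beta(t))}{t\,(r-\beta(t))+(t-\tau)(w-\beta(t))}.$$
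*For $v=r$ this integral equals $(1-\tau)(r-\beta(1))$.*

Thus the price stays below the lower declared value for the whole horizon, and both agents win a positive share of the items after the entry. For $r=w=1$ the path is
$$\beta(t)=1-\sqrt{\frac{\tau}{2t-\tau}}. \tag{1}$$

A high declaration makes the entrant win almost every round, while its bid still stays next to the incumbent's. This turns out to be an optimal manipulation. Let
$$U^*(v,w)=v-w+we^{-v/w}.$$

**Theorem 2.** *In a repeated first-price auction, let a user with value $v>0$ face a mean-based agent that has declared value $w>0$ and starts at time $0$.*

*(a) If she starts a mean-based agent at time $e^{-v/w}$ with declared value $r$, then her utility in the fine-grid limit is $U^*(v,w)-O(1/r)$.*

*(b) No bidding strategy, however adaptive, gives her more than $U^*(v,w)+\epsilon$.*

The value $U^*(v,w)$ always exceeds the second-price utility $\max\{v-w,0\}$. For equal values it is $w/e$, while a simultaneous truthful start gives $O(\epsilon)$ (Lemma 3).

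The quantity $U^*$ is the Stackelberg value of the auction [16], and part (b) is essentially due to Rubinstein and Zhao [14]. The new point is part (a). One decision about an unmodified agent is worth as much as control over every bid.

### 1.2 The Users' Timing Game

Revenue can collapse even when nobody misreports. In the *timing game*, two users with value $1$ declare it truthfully to mean-based agents in a first-price auction. They simultaneously choose starting times in $[0,1]$, and their payoffs are their utilities in the fine-grid limit. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *The timing game has exactly two pure Nash equilibria. In each, one user starts at time $0$ and gets $\varphi^{-3/2}\approx0.486$, and the other starts at time $\varphi^{-2}\approx0.382$ and gets $\varphi^{-5/2}\approx0.300$. The revenue is $1-\varphi^{-1/2}\approx0.214$. In every coarse correlated equilibrium of the timing game, and hence in every mixed Nash equilibrium, the revenue is at most $1-2/\sqrt{27}<0.62$.*

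### 1.3 Other Payment Rules

The second-price rule rewards exaggeration, and the first-price rule rewards waiting. One might hope that some other rule rewards neither.

Call an auction *standard* if the higher bid wins, the loser pays nothing, and a winner who bids $x$ against $y\le x$ pays an amount $p(x,y)\in[0,x]$ that is nondecreasing in each argument. The class includes the first-price rule, the second-price rule, their convex combinations, and soft floors. We assume neither continuity nor scale invariance.

**Theorem 4.** *Let $\epsilon=1/(30N)$ for an integer $N\ge100$. Consider any standard auction played by two multiplicative-weights agents with a common learning rate. There is a value $w\in\{1/2-\epsilon,\,1\}$ such that a user with value $w$, facing a truthful rival with value $w$, can obtain utility at least $w/20$. She does so either with a single fixed declaration or by restarting her agent once with a new declaration.*

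The same strategy gives at least $w/40$ to a user with any value $v\in[39w/40,\,w)$, although her value is the lower one. If truthful declarations led to an efficient allocation, truthfulness would give her $0$. So in this setting *no standard auction is both efficient and truthful once a single restart is allowed*, and the violation does not shrink with the grid. We have not optimized the constant $1/20$. By Theorem 2(b), it cannot be raised above $1/e$.

The proof shows that resisting the two manipulations places conflicting demands on the payment rule. To resist exaggeration, the rule must be close to first-price on average (Proposition 2). A rule that is close to first-price lets a user train the rival's agent to avoid high bids.

## 2 Further Related Work

The meta-game between the users of learning agents is due to Kolumbus and Nisan [10, 11]. Convergence in first-price auctions with fixed values was studied for fictitious play by Hon-Snir, Monderer and Sela [9], and for mean-based agents by Deng, Hu, Lin and Zheng [5]. Ahunbay, Zheng and Lin [2] recently obtained the second-price outcome unconditionally for online gradient ascent, which is not mean-based. In these works all agents start together. Feldman, Lucier and Nisan [7] showed that coarse correlated equilibria of the first-price auction can have revenue as low as a $1-2/e$ fraction of the second price. The same constant appears in our Proposition 1.

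The idea of exploiting a mean-based learner by first giving it a favorable history comes from Braverman, Mao, Schneider and Weinberg [4], and was developed for general games by Deng, Schneider and Sivan [6]. Xu and Ligett [16] characterized optimal commitment in first-price auctions. Rubinstein and Zhao [14] proved that, with fixed values, an optimizer cannot beat the Stackelberg value against a mean-based no-regret bidder. In price competition, a suitably chosen opponent can lead a learner to supra-competitive prices [3, 8]. These works give one side control of its actions or of its algorithm. In our manipulations both sides run unmodified learners, and the user chooses only declarations and times. Kumar, Schneider and Sivan [12] study misreporting to one's own algorithm in a different setting, where a single buyer with random values faces an exogenous sequence of competing bids.

Closest to Theorem 4 is the work of Aggarwal, Gupta, Perlroth and Velegkas [1]. They extend the second-price result of [10] to deterministic auctions that are truthful in a single round. They also give randomized auctions in which agents learn to bid their declared values. Their negative results do not cover the first-price rule or other rules that are untruthful in a single round. Theorem 4 covers all standard rules, but not randomized allocation. Our Lemma 4 is a quantitative version, for general payments, of the observation in [10] that an outmatched agent stops learning.

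Finally, passing from learning dynamics to continuous-time fictitious play is a standard technique [6, 15]. So is the identity between the best score and the realized payoff under fictitious play [13]. Our main technical step is Lemma 2, which determines the structure of every such path after a late entry.

## 3 Preliminaries

One item is sold in each of $T$ rounds, utilities are additive, and ties are broken by a fair coin. An agent with declared value $d$, a positive multiple of $\epsilon$, bids in $\{0,\epsilon,\dots,d\}$. A user whose agent has not started is absent. We treat absence as a bid that never wins and is beaten by every actual bid. Absence occurs only in our results on first-price auctions.

The *score* of a bid is the total utility it would have given a bidder with value $d$ against the rival's actual bids, over the rounds since the agent started. A tie counts as half a win. A *restart* replaces the agent by a fresh one whose scores are zero.

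**Definition 1** ([4])**.** An agent is *mean-based* if there is a sequence $\gamma_T\to0$ such that, in every round and after every history, a bid whose score trails that of another bid by more than $\gamma_TT$ is chosen with probability at most $\gamma_T$.

A *multiplicative-weights* agent gives each bid the weight $\exp(\eta\cdot\text{score})$ and chooses bids with probabilities proportional to their weights. Its learning rate $\eta=\eta_T$ satisfies $\eta\to0$ and $\eta T\to\infty$. Such an agent is mean-based, and its expected regret against every fixed bid is $o(T)$.

Upper and lower bounds on utilities refer to the limit superior and the limit inferior as $T\to\infty$. Statements with $O(\epsilon)$ hold for all sufficiently fine grids that contain the declared values. Their constants depend on the values, the declarations and $\tau$, but not on the algorithms. We ignore the rounding of $\tau T$, which has an effect of $O(1/T)$.

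## 4 Limit Paths of Mean-Based Agents

Let $Z^T_{xy}(t)$ be the number of rounds up to time $t$ in which the pair of bids was $(x,y)$, divided by $T$ and interpolated linearly.

More generally, a *path* is a finite family $Z=(Z_{xy})$ of nonnegative nondecreasing functions on $[0,1]$ that satisfies $\sum_{x,y}Z_{xy}(t)=t$ and respects the starting times. The coordinates are $1$-Lipschitz, so the paths form a compact set in the uniform norm. A path determines the following quantities for agent $i$:

- the time $X_i(x,t)$ it has spent on bid $x$ up to time $t$;
- the normalized score $\sigma_i(x,t)$ of that bid;
- the best score $V_i(t)=\max_x\sigma_i(x,t)$.

Scores are continuous and nondecreasing in $t$. A bid that attains $V_i(t)$ is a *leader* of agent $i$ at time $t$.

**Definition 2.** A path is a *limit path* if, at almost every time, every bid that a mean-based agent uses at a positive rate is one of its leaders.

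**Lemma 1.** *Suppose that one or both bidders are mean-based agents. As $T\to\infty$, the distance from $Z^T$ to the set of limit paths tends to $0$ in probability.*

*Proof.* Summing over the mean-based agents $i$ and their bids $x$, define
$$J(Z)=\sum_{i,x}\int_0^1\big(V_i(t)-\sigma_i(x,t)\big)\,dX_i(x,t).$$
This functional is nonnegative and vanishes exactly on the limit paths. It is continuous, because when paths converge uniformly, the integrands converge uniformly and the measures converge weakly. By compactness, $J$ is bounded away from $0$ outside any neighborhood of the set of limit paths. Definition 1 gives $\mathbb E J(Z^T)=O(\gamma_T+1/T)$, and Markov's inequality completes the proof. ∎

Expected utilities are expectations of linear functions of $Z^T(1)$. It therefore suffices to prove our estimates for all limit paths.

## 5 First-Price Auctions

### 5.1 The Price Path

Fix a limit path in the setting of Theorem 1. Agent 1 is the incumbent, with declared value $d_1=w$ and age $a_1(t)=t$. Agent 2 is the entrant, with $d_2=r$ and $a_2(t)=t-\tau$. Put $d=\min\{r,w\}$ and assume that $d\ge5\epsilon$. We use three elementary facts.

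**(F1)** Every leader at a time sufficiently close to $t$ is also a leader at $t$. This follows from the continuity of the scores.

**(F2)** If by time $t>\tau$ the rival has spent no time on bids $\ge x$, then no bid above $x$ is a leader at $t$. Indeed, $x$ would have won every round at a lower price.

**(F3)** Let $m\le d-5\epsilon$ be a bid and let $k\in\{1,2\}$. The difference $\sigma_i(m+k\epsilon,t)-\sigma_i(m,t)$ is strictly increasing on any time interval in which the rival bids in $[m,m+k\epsilon]$. Against the bid $m$ it grows at rate $(d_i-m)/2-k\epsilon>0$. Against the other bids in this range it grows at rate at least $(d_i-m-k\epsilon)/2>0$.

For $t>\tau$, let $m(t)$ be the lowest bid that is a leader of at least one agent. The next lemma shows that the agents climb the grid together and never mix. Statements about the bids they use are understood up to sets of times of measure zero.

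**Lemma 2.** *The function $m$ is nondecreasing and left-continuous on $(\tau,1]$, and it equals $0$ just after $\tau$. Let $(a,a']$ be a maximal interval on which it has a constant value $m\le d-5\epsilon$. Then no bid above $m+\epsilon$ is used up to time $a'$. Within the interval, each agent first bids $m$ and then bids $m+\epsilon$, where either phase may be empty.*

*Proof.* For $0<t\le\tau$ we have $\sigma_1(x,t)=(w-x)t$, so the incumbent's only leader is $0$. By (F1), this remains true for a while after $\tau$. During that time the entrant's scores are $r(t-\tau)/2$ for the bid $0$ and $(r-x)(t-\tau)$ for $x>0$, so its only leader is $\epsilon$. Thus just after $\tau$ the bids are $(0,\epsilon)$ and $m(t)=0$.

To see that $m$ is nondecreasing, fix $t$ and suppose that there is a later time at which some bid below $m(t)$ is a leader. By continuity there is a first such time $t'$. On $(t,t')$ both agents bid at least $m(t)$, so the scores of all lower bids are constant. These scores were strictly below the best scores at time $t$, and the best scores do not decrease. This is a contradiction. Monotonicity and (F1) give left-continuity.

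We now prove, by induction over the intervals, that no bid above $m+\epsilon$ is used up to time $a'$. Up to time $a$, no bid above $m$ has been used. For the first interval this holds because the incumbent bids $0$ until $\tau$. For later intervals it follows from the induction hypothesis.

Suppose that the claim fails. Let $s\in[a,a')$ be the last time up to which no time has been spent on bids above $m+\epsilon$. By the first paragraph, $s>\tau$. By (F1) and (F2), there is an interval $I=(s,s+\delta)\subset(a,a']$ on which every leader is also a leader at $s$ and all bids lie in $\{m,m+\epsilon,m+2\epsilon\}$. By the choice of $s$, some agent $i$ uses $m+2\epsilon$ in $I$. Hence $m+2\epsilon$ is a leader of $i$ at time $s$. This has two consequences.

- By (F3) with $k=2$, the bid $m$ is not a leader of $i$ anywhere in $I$.
- By (F2), the other agent $j$ has spent positive time on $m+\epsilon$ before $s$, necessarily in $(a,s)$. So $m+\epsilon$ was a leader of $j$ at some time in $(a,s)$. Throughout $(a,s)$, agent $i$ bids in $\{m,m+\epsilon\}$. By (F3) with $k=1$, the bid $m$ is not a leader of $j$ at time $s$, and hence not anywhere in $I$.

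So $m$ is a leader of neither agent in $I$, which contradicts $m(t)=m$. This proves the claim.

Both agents therefore bid in $\{m,m+\epsilon\}$ on $(a,a']$. By (F3), the difference $\sigma_i(m+\epsilon,t)-\sigma_i(m,t)$ is strictly increasing there. Agent $i$ bids $m$ while the difference is negative, and $m+\epsilon$ once it is positive. ∎

*Proof (Theorem 1).* Define
$$\Phi(t,z)=t(w-z)(r-z)-\tau\,(rw-wz+z^2/2).$$
Its partial derivatives are
$$\partial_t\Phi=(w-z)(r-z),\qquad \partial_z\Phi=-t(r-z)-(t-\tau)(w-z).$$
For $t\ge\tau$, the function $\Phi(t,\cdot)$ is strictly decreasing on $[0,d]$, with $\Phi(t,0)\ge0>\Phi(t,d)$. Hence $\beta$ is well defined and increasing, with $\beta(\tau)=0$ and $\beta(1)<d$. Implicit differentiation gives
$$t\beta'=q\,(w-\beta),\qquad (t-\tau)\beta'=(1-q)(r-\beta). \tag{2}$$
We show that $\Phi$ is almost conserved along the limit path.

Let $t^*$ be the largest $t\le1$ with $m(t)\le d-5\epsilon$, and consider $t\in(\tau,t^*]$. All leaders are at least $m(t)$. By Lemma 2, the bid $m(t)+2\epsilon$ would have won every round so far. Therefore
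$$(d_i-m(t)-2\epsilon)\,a_i(t)\le V_i(t)\le(d_i-m(t))\,a_i(t). \tag{3}$$
By Lemma 2, the bid $x_i(t)$ of each agent is piecewise constant. Since it is a leader, the best score grows exactly at the rate of the realized utility:
$$V_i'=q_i\,(d_i-x_i). \tag{4}$$
Here $q_i(t)\in\{0,\frac12,1\}$ is the winning probability of agent $i$, and $q_1+q_2=1$.

Define
$$b(t)=w-V_1(t)/t,\qquad D(t)=V_2(t)-(r-b(t))(t-\tau).$$
Both functions are Lipschitz and vanish at $\tau$, and $|b'|=|V_1/t-V_1'|/t\le w/\tau$. By (3), we have $m\le b\le m+2\epsilon$ and $|D|\le2\epsilon$. In particular, $|x_i-b|\le2\epsilon$. Substituting $V_1=(w-b)t$ and $V_2=(r-b)(t-\tau)+D$ into (4) gives
$$tb'=q_2\,(w-b)+O(\epsilon),\qquad (t-\tau)b'=q_1\,(r-b)+D'+O(\epsilon). \tag{5}$$
Because $q_1+q_2=1$, the winning probabilities cancel in the derivative of $\Phi$:
$$\frac{d}{dt}\Phi(t,b(t))=-(w-b)D'+O(\epsilon).$$
Integrating by parts and using $\Phi(\tau,0)=0$, we obtain
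$$\Phi(t,b(t))=-(w-b(t))D(t)-\int_\tau^t b'(s)D(s)\,ds+O(\epsilon)=O(\epsilon).$$

For $0\le z\le(\beta(1)+d)/2$, we have $|\partial_z\Phi|\ge\tau(d-\beta(1))/2>0$. Together with the monotonicity of $\Phi(t,\cdot)$, this yields $b(t)=\beta(t)+O(\epsilon)$ on $[\tau,t^*]$.

If $t^*<1$, then (F1) and (F2) give
$$m(t)\le m(t^*)+2\epsilon\le\beta(1)+O(\epsilon)$$
just after $t^*$. For small $\epsilon$ this contradicts the choice of $t^*$. Hence $t^*=1$, and both bids stay within $C\epsilon$ of $\beta$ for a constant $C$. For each bid $x$, the times with $|x-\beta(t)|>C\epsilon$ form at most two intervals, so Lemma 1 transfers this conclusion to the actual play.

It remains to compute the utilities. Before $\tau$ the incumbent earns $w\tau=V_1(\tau)$. By (4), its total utility is $V_1(1)=w-\beta(1)+O(\epsilon)$.

For the entrant, put $H(z)=\int_0^z\frac{v-y}{w-y}\,dy$. Since $w-b$ is bounded away from zero, the first equation in (5) gives
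$$\int_\tau^1q_2\,(v-x_2)\,dt=\int_\tau^1 t\,H'(b)\,b'\,dt+O(\epsilon)=H(b(1))-\int_\tau^1H(b)\,dt+O(\epsilon).$$
In the last expression we may replace $b$ by $\beta$ at a cost of $O(\epsilon)$. Reversing the integration by parts and using (2) then gives $\int_\tau^1q\,(v-\beta)\,dt$. Finally, (2) shows that $(t-\tau)(r-\beta)$ has derivative $q\,(r-\beta)$, which gives the formula for $v=r$. ∎

### 5.2 The Gain from Waiting

*Proof (Theorem 2(a)).* Uniformly for $z\in[0,w]$, we have $\Phi(t,z)/r=t(w-z)-\tau w+O(1/r)$. Hence
$$\beta(t)=w(1-\tau/t)+O(1/r),\qquad q(t)=1-O(1/r). \tag{6}$$
By Theorem 1, the entrant's utility in the fine-grid limit is $f(\tau)+O(1/r)$, where
$$f(\tau)=(v-w)(1-\tau)+w\tau\ln(1/\tau). \tag{7}$$
The function $f$ is concave, and $f'(\tau)=w\ln(1/\tau)-v$. Its maximum is $f(e^{-v/w})=U^*(v,w)$. ∎

A short direct proof of part (b) for our model appears in Appendix A.

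### 5.3 Equilibria of the Meta-game

To complete the payoffs of the timing game, we need the case of a simultaneous start. The following lemma is a version of known results [5, 9] and is proved in Appendix A.

**Lemma 3.** *If two mean-based agents with the same declared value $w$ start together in a first-price auction, then on every limit path both bid at least $w-2\epsilon$.*

*Proof (Theorem 3).* Describe a strategy by the length of the campaign, which is one minus the starting time. For lengths $a$ and $c$, put
$$\rho(a,c)=\sqrt{\frac{|a-c|}{a+c}},\qquad \rho(0,0)=0.$$
We claim that the payoffs are $a\rho(a,c)$ and $c\rho(a,c)$. For $a>c>0$, apply Theorem 1 with horizon $aT$ and $\tau=1-c/a$, and note that $1-\beta(1)=\rho(a,c)$ by (1). For $a=c>0$, use Lemma 3. For $a>c=0$, the only active agent bids $0$ and earns $a$.

If $a=c$, both payoffs are zero and any other positive length is a profitable deviation. So in a pure equilibrium we may assume that $a>c$. The payoff $a\rho(a,c)$ is strictly increasing in $a$ for $a>c$, which forces $a=1$.

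For $y=c/a\in(0,1)$, the later user gets $a\,y\sqrt{(1-y)/(1+y)}$. The logarithmic derivative of this expression in $y$ is $1/y-1/(1-y^2)$. Its unique maximum is therefore at $y=1/\varphi$, with value $a\varphi^{-5/2}$. Hence $c=1/\varphi$, and the later starting time is $1-1/\varphi=\varphi^{-2}$.

At this profile the earlier user gets $\varphi^{-3/2}$. By becoming the later user she would get at most $\varphi^{-7/2}$, so the profile is an equilibrium. Every item is sold, and the revenue is
$$1-\varphi^{-3/2}-\varphi^{-5/2}=1-\varphi^{-1/2}.$$

For the last assertion, note that $\rho(a,c)=\sqrt{\tanh(|\ln a-\ln c|/2)}$ for positive lengths. The function $\sqrt{\tanh(\cdot)}$ is increasing and concave and vanishes at $0$, so $\rho$ satisfies the triangle inequality. Suppose that a user picks length $1$ with probability $1/3$ and length $1/2$ with probability $2/3$. Against any $c>0$ she gets
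$$\tfrac13\big(\rho(1,c)+\rho(\tfrac12,c)\big)\ge\tfrac13\,\rho(1,\tfrac12)=1/\sqrt{27},$$
and against $c=0$ she gets $2/3$. Each user therefore gets at least $1/\sqrt{27}$ in every coarse correlated equilibrium. The total welfare is at most $1$, and the revenue bound follows. ∎

Low revenue is also an approximate equilibrium outcome when deviations are unrestricted.

**Proposition 1.** *In a first-price auction between two mean-based agents, let a user with value $w>0$ start truthfully at time $0$. Let a user with value $v>0$ start at time $e^{-v/w}$ and declare $r$. In the fine-grid limit, neither user gains more than $O(1/r)$ by switching to any bidding strategy. If $v=w$, the revenue is $(1-2/e)w+O(1/r)$.*

*Proof.* For the entrant, this is Theorem 2. Put $\tau=e^{-v/w}$. By (6), the incumbent gets $w\tau+O(1/r)$. Any strategy earns her at most $w\tau$ before time $\tau$. After time $\tau$ she faces a fresh mean-based agent with declared value $r$. By Theorem 2(b), she then earns at most $U^*(w,r)\le w^2/(2r)$ in the fine-grid limit. The revenue is
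$$\int_\tau^1\beta(t)\,dt=w\big(1-\tau-\tau\ln(1/\tau)\big)+O(1/r),$$
which is the stated amount when $\tau=1/e$. ∎

## 6 Other Payment Rules

In this section both agents use multiplicative weights with the same rate $\eta$ and start at time $0$. The higher bid wins, the loser pays nothing, and $0\le p(x,y)\le x$. Monotonicity of $p$ is needed only in the proof of Theorem 4.

### 6.1 Fixed Declarations Force First-Price Payments

Let a *low* agent have declared value $u$, and let a *high* agent have declared value $r>u$. Let $K$ consist of the $k$ lowest bids of the low agent. All weights are at least $1$, since scores are nonnegative. For $\lambda>0$, call the low agent's weights *$\lambda$-flat* if the weights of the bids in $K$ are at most $e^\lambda$.

The next lemma gives a condition under which the high agent leaves $K$ before the low agent can learn much there. Its proof is in Appendix B.

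**Lemma 4.** *Suppose that against any $\lambda$-flat weights, the highest bid in $K$ wins with probability at most $\mu$. Define*
$$g_\mu(s)=\frac{k\,e^{r\mu s}}{\sum_{u<x\le r}e^{(r-x)s}},$$
*where the sum is over grid points. If $r\mu<r-u-\epsilon$ and $u\int_0^\infty g_\mu(s)\,ds<\lambda$, then with probability tending to $1$ the low agent's weights are $\lambda$-flat in every round.*

Let $\bar p(w)$ be the average of $p(w+\epsilon,y)$ over $y\in\{0,\epsilon,\dots,w\}$.

**Proposition 2.** *Fix $v$, $w$ and $\delta>0$. For all sufficiently large $r$, a user with value $v$ who declares $r$ against the declaration $w$ has utility at least $v-\bar p(w)-\delta$.*

*Proof.* Fix $\lambda>0$. Apply Lemma 4 with $u=w$, taking $K$ to be all $n=w/\epsilon+1$ bids of the low agent. Under $\lambda$-flat weights, each bid has probability between $e^{-\lambda}/n$ and $e^\lambda/n$. So we may take $\mu=1-e^{-\lambda}/(2n)$. Since
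$$g_\mu(s)\le n\exp\big(-(r(1-\mu)-w-\epsilon)\,s\big),$$
both conditions of the lemma hold for large $r$.

The fixed bid $w+\epsilon$ always wins, and its expected average payment is then at most $e^\lambda\bar p(w)+o(1)$. By the regret bound, the high agent's utility, measured with the value $r$, is at least $r-e^\lambda\bar p(w)-o(1)$. For $r\ge v$, the user's true utility is smaller by at most $r-v$. Choosing $\lambda$ small completes the proof. ∎

Suppose that against the declaration $w$, every sufficiently high declaration wins almost every round at an average price of at least $w-\delta$. Proposition 2 then forces $\bar p(w)\ge w-\delta$. In other words, the bid $w+\epsilon$ receives an average discount of at most $\delta+\epsilon$. In this averaged sense, first-price is the only payment rule that can give the second-price outcome for all fixed declarations.

### 6.2 A Lower Bound for All Standard Auctions

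*Proof (Theorem 4).* Let $K$ be the set of the $k=2N$ bids below $1/15$. Let $P$ be the average of $p(1/2,y)$ over $y\in K$.

**Case I: $P<3/10$.** Take $w=1/2-\epsilon$. The set $K$ makes up a fraction $2/15$ of the bids $\{0,\dots,w\}$, so
$$\bar p(w)\le\tfrac{2}{15}P+\tfrac{13}{15}\cdot\tfrac12<\tfrac12-\tfrac2{75}.$$
By Proposition 2 with $\delta=\epsilon$, a high enough fixed declaration gives the user at least $2/75-2\epsilon>1/40>w/20$.

**Case II: $P\ge3/10$.** Take $w=1$. The user declares $1/5$ for the first $8T/9$ rounds, and then restarts her agent with the true value $1$. We show that after the restart the rival almost never bids $1/2$ or more.

*The user's bids in the first phase.* Apply Lemma 4 with $u=1/5$, $r=1$ and $e^\lambda=6/5$. The user's agent has $n=6N+1>3k$ bids. Under $\lambda$-flat weights, each bid in $K$ has probability at most $6/(5n)<2/(5k)$, so we may take $\mu=2/5$.

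Put $c=4/5-\epsilon\ge0.79$. The first condition of the lemma is $\mu<c$, which holds. For the second, we have
$$\epsilon\sum_{1/5<x\le1}e^{(1-x)s}\ge\int_0^ce^{zs}\,dz=\frac{e^{cs}-1}{s}.$$
Using $k\epsilon=1/15$, and $jc-2/5\ge0.39\,j$ for $j\ge1$, we get
$$u\int_0^\infty g_\mu(s)\,ds\le\frac1{75}\int_0^\infty\frac{s\,e^{2s/5}}{e^{cs}-1}\,ds=\frac1{75}\sum_{j\ge1}\frac1{(jc-2/5)^2}\le\frac{\pi^2/6}{75\cdot0.39^2}<0.15<\ln\frac65.$$

So with probability tending to $1$, in every round of the first phase the user's agent gives each bid in $K$ probability less than $1/k$. Its bid $y$ then stochastically dominates the uniform distribution on $K$. By monotonicity, the conditional expectation of $p(1/2,y)$ is at least $P\ge3/10$. By Azuma's inequality, the average of $p(1/2,y)$ over the phase is at least $3/10-o(1)$ with probability tending to $1$. We work on this event.

*The rival's scores.* Compare any bid $x\ge1/2$ with the bid $x_0=1/5+\epsilon$. In the first phase, $x$ earns on average at most $7/10+o(1)$ per round, while $x_0$ earns at least $4/5-\epsilon$.

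Now consider a round of the second phase in which the user's agent bids $y$.

- If $y\le1/5$, both bids win and $p(x,y)\ge p(x_0,y)$. So $x$ gains nothing on $x_0$.
- If $y>1/5$, then $x$ pays at least $p(1/2,1/5)\ge P$ whenever it wins. So $x$ gains at most $7/10$ on $x_0$.

Throughout the second phase, the score of $x_0$ therefore exceeds that of $x$ by at least
$$\left(\frac89\Big(\frac1{10}-\epsilon\Big)-\frac19\cdot\frac7{10}-o(1)\right)T=\left(\frac1{90}-\frac{8\epsilon}9-o(1)\right)T.$$
This is a positive fraction of $T$. Hence the expected number of second-phase rounds in which the rival bids $1/2$ or more is $o(T)$.

*The user's utility.* In every other round of the second phase, the fixed bid $1/2$ wins and earns at least $1/2$. The restarted agent has regret $o(T)$, so it earns at least $T/18-o(T)$ in expectation. The user's utility in the first phase is nonnegative, and $1/18>w/20$. ∎

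## Appendix

## A First-Price Auctions

*Proof (Theorem 2(b)).* We record all of the user's bids above $w$ as $w+\epsilon$. This leaves the agent's scores unchanged and can only increase her recorded utility. By Lemma 1, it suffices to consider a limit path on which only the agent is required to use leaders. Write $\sigma$ and $V$ for the agent's scores and best score.

Let $\Lambda$ be the total time in which the user does not get the item. Fix a grid point $z$ with $z'=z+\epsilon<w$. Let $W_z(t)$ be the time up to $t$ in which she bids at most $z$ and wins. Let $L(t)$ be the time up to $t$ in which she is absent, or bids at most $z$ and loses. Ties contribute half to each. Put $V^z(t)=\max_{x\le z}\sigma(x,t)$.

We claim that $(V^z)'\le wL'$ almost everywhere. At almost every $t$, the derivative of $V^z$ equals the derivative of $\sigma(x,\cdot)$ for every $x\le z$ that attains $V^z(t)$. We can choose such an $x$ that is no higher than any bid the agent is currently using. If the agent's lowest current bid is at most $z$, take that bid, which is a leader. Otherwise take any maximizer. The rate at which $x$ would win is then at most $L'$, and each win earns at most $w$. This proves the claim, so $V^z\le wL$.

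Suppose that $W_z(1)>0$, and let $s$ be the first time with $W_z(s)=W_z(1)$. At times arbitrarily close to $s$ the user wins with a bid of at most $z$, so the agent has a leader that is at most $z$. By continuity, $V(s)=V^z(s)$. Therefore
$$(w-z')\big(W_z(1)+L(s)\big)\le\sigma(z',s)\le V^z(s)\le wL(s),$$
which gives $W_z(1)\le\Lambda z'/(w-z')$. Also, $W_z(1)\le1-\Lambda$ for every $z$.

Define $h(z)=\min\{1-\Lambda,\ \Lambda z/(w-z)\}$ for $z<w$, and $h(z)=1-\Lambda$ for $z\ge w$. Since $h$ is nondecreasing, rounding down to the grid gives $W_z(1)\le h(z+\epsilon)$ for all real $z\ge0$. The user's utility is therefore at most
$$\int_0^vW_z(1)\,dz\le\int_0^vh(z)\,dz+\epsilon.$$
If $w(1-\Lambda)\le v$, the last integral equals $f(\Lambda)$, where $f$ is given by (7) and $f(0)=v-w$. Otherwise, raising $\Lambda$ to $1-v/w$ increases the integral and returns us to the first case. In both cases the integral is at most $\max f=U^*(v,w)$. ∎

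*Proof (Lemma 3).* Let $m$ be the lowest bid on which some agent spends positive time, and suppose that $m\le w-3\epsilon$. Let $s$ be the last time up to which neither agent has spent time on $m$. Then some agent $i$ has $X_i(m,t)>0$ for all $t>s$.

The other agent $j$ consequently has $V_j(t)>0$ for $t>s$. So after $s$ it does not bid $w$, whose score is zero. It follows that $\sigma_i(w-\epsilon,t)>0$, and hence $V_i(t)>0$, for all $t>s$.

Now consider either agent at a time $t>s$, and let $X$ be the time its rival has spent on $m$. The score of $m$ is $(w-m)X/2$, and the score of $m+\epsilon$ is at least $(w-m-\epsilon)X$. The score of $m$ is thus either zero or strictly below that of $m+\epsilon$. So $m$ is a leader of neither agent after $s$, a contradiction. ∎

## B Other Payment Rules

*Proof (Lemma 4).* We use a standard concentration bound. Let $\xi_1,\xi_2,\dots$ be an adapted sequence in $[0,1]$ with conditional means $\pi_1,\pi_2,\dots$, and let $0<\theta\le1$. The process
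$$\exp\Big(\theta\sum_{i\le j}\xi_i-(e^\theta-1)\sum_{i\le j}\pi_i\Big)$$
is a nonnegative supermartingale, and $e^\theta-1\le\theta+\theta^2$. By Ville's inequality, with probability at least $1-e^{-1/\theta}$,
$$\sum_{i\le j}\xi_i\le(1+\theta)\sum_{i\le j}\pi_i+\theta^{-2}\qquad\text{for all }j. \tag{8}$$

Take $\theta=\eta^{1/3}$, so that $\theta\to0$ and $\eta\theta^{-2}=\theta$. By dominated convergence, we can fix $\mu'>\mu$ for which both strict inequalities in the lemma still hold.

Let $A_j$ be the number of wins that the highest bid in $K$ would have had against the low agent in the first $j$ rounds, with ties counted as one half. Let $B_j$ be the number of these rounds in which the high agent bids in $K$. With probability tending to $1$, (8) holds for both counts. We work on this event.

Suppose that the low agent's weights first fail to be $\lambda$-flat after round $\ell$. Then rounds $1,\dots,\ell$ were played with $\lambda$-flat weights. For large $T$, (8) gives $A_j\le\mu'j+\theta^{-2}$ for all $j\le\ell$.

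After $j$ rounds, the high agent's score is at most $rA_j$ for each bid in $K$, and at least $(r-x)j$ for each bid $x>u$. For $j<\ell$, it therefore bids in $K$ in round $j+1$ with probability at most $e^{r\theta}g_{\mu'}(\eta j)$. Applying (8) to $B_\ell$ gives
$$\eta B_\ell\le(1+\theta)\,e^{r\theta}\,\eta\sum_{j\ge0}g_{\mu'}(\eta j)+\theta=\int_0^\infty g_{\mu'}(s)\,ds+o(1).$$
The Riemann sums converge because $g_{\mu'}$ is continuous and decays exponentially. The error term does not depend on $\ell$.

For the low agent, a bid in $K$ earns something only when the high agent also bids in $K$, and then it earns at most $u$. Its weight after round $\ell$ is thus at most $\exp(u\eta B_\ell)$, which is less than $e^\lambda$ for large $T$. This contradicts the choice of $\ell$. ∎
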